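# Beyond Corgi²: Optimal Offline Shuffling For Storage-Aware SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Large training sets are stored in blocks, and SGD slows down when the examples in a block resemble each other. The Corgi² method of Livne et al. counters this with one offline pass through a buffer of $n$ blocks, which reduces the block variance parameter from $h_D$ to about $1+h_D/n$. We determine how much an offline stage can achieve with a given number of storage queries.

For large datasets and blocks, the optimal worst-case factor by which $r$ passes contract $h_D-1$ is $(c_r+o(1))/n^r$, where $c_r=2(r+1)!/(r+2)^{r+1}$. For one pass the constant is $4/9$. An in-place shuffle that never inspects the data attains this factor.

We then show that a shuffle guided by gradients replaces both terms of the Corgi² bound by truncated eigenvalue sums, and we prove a lower bound for each term and every spectrum. For bounded gradients of rank $d\le n$ and blocks of size $b$, a constant number of passes gives variance $O(d/b)$ whatever the value of $h_D$. For $d\ll b$ this is better than a full random shuffle. Both improvements carry over to the convergence rate of SGD.

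## 1 Introduction

A storage query typically returns a whole block of examples, whereas SGD works best when consecutive examples are unrelated. CorgiPile [2] compromises by loading $n$ random blocks at a time and shuffling them in memory. Its leading error term is proportional to a parameter $h_D$, which is about $1$ for randomly filled blocks and can be as large as the block size $b$.

Livne, Kaplun, Malach and Shalev-Shwartz [1] add one offline pass over the $N$ blocks, at a cost of $2N$ queries. Their main theorem replaces $h_D$ by
$$h'_D=1+\Big(1-\frac1b\Big)\frac{h_D}{n}.\tag{1}$$
This leaves two questions. Is the factor $1/n$ the best use of these queries? And must an inexpensive offline stage stop at $h'_D=1$, the level of a random shuffle? We answer both in the negative and identify the actual limits.

**Our Contributions.**

1. Theorem 1 gives the sharp form of (1), with no additional assumptions. The optimal one-pass factor is $(4/9+o(1))/n$, and we find the optimal constant for every fixed number of passes.
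2. Theorem 2 goes below (1) when the offline stage may evaluate gradients. For example, for bounded gradients whose covariance eigenvalues decay as $j^{-2}$, $O(N)$ queries replace $1+b/n$ by $O(b^{-1/2}+b/n^2)$.
3. Theorem 3 gives lower bounds for every spectrum. Together with Theorem 2, it determines the query complexity of reaching a target variance, up to a factor $1+1/\ln n$ and an additive $O(N)$.
4. Theorem 4 transfers the upper and lower bounds to the training error.

**Related Work.** The closest result is [1]. Its authors observe that repeated passes reduce $h_D$ geometrically, leave an in-place variant unanalyzed, and prove no lower bound. Later work studies minibatch diversity under block sampling [3], implements on-disk pre-shuffling [4], and analyzes the reshuffling of fixed blocks [5]. We know of no earlier optimal trade-off between offline queries and block variance.

Our first algorithm uses convolutional interleavers, which are due to Ramsey [6] and Forney [7]; their memory and delay are studied in [8]. What is new is the joint choice of delays across passes and its optimality among all shuffles that preserve the dataset. Our lower bounds use the entropy potential of Floyd [9] and Aggarwal and Vitter [10].

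With random access, it is known that balancing beats random sampling on data of low effective rank [11, 12] and yields better orders for SGD [12, 13]. The first term of Theorem 2 is a bound of this kind. Our rounding routine combines the cube method of Deville and Tillé [14] with the sub-isotropic steps of Bansal and Garg [15] and Bansal [16]. A similar constrained walk is used for compression in [17]. Our contribution here is to balance all blocks through a small buffer with nearly the fewest possible queries.

## 2 Setting and Algorithm

The objective is $F(x)=\frac1m\sum_{i=1}^m f_i(x)$, where $m=Nb$. A *layout* $B=(B_1,\dots,B_N)$ is a partition of the examples into blocks of size $b$. Throughout, $b\ge2$ and $N\ge n\ge3$.

The buffer holds at most $nb$ examples. A *read* copies any subset of one stored block into the buffer. A *write* stores at most $b$ buffered examples as a block. Each costs one query. Examples may be copied or discarded, but not encoded. Query bounds hold for every outcome of an algorithm's randomness.

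An offline shuffle is *lossless* if it ends with $N$ stored blocks that form a layout. Without this requirement, one could write $N$ copies of a single good block, at the price of changing $F$.

The online stage is CorgiPile. In each round it draws $n$ distinct blocks uniformly at random and takes one SGD step on each of their $nb$ examples, in uniformly random order.

For the first offline algorithm, a *delay table* assigns to each slot $s\in[b]$ a vector $t(s)\in\{0,\dots,(r+2)n-1\}^r$, subject to
$$\sum_{s=1}^b t_j(s)\le(n-1)b\qquad(j=1,\dots,r).\tag{2}$$

> **Algorithm 1: DelayShuffle.** Input: a delay table.
>
> 1. In each block, assign the examples to the $b$ slots uniformly at random.
> 2. For $j=1,\dots,r$: number the blocks by $\mathbb Z_N$ in a fresh random order. For all $l$ and $s$, move the example in slot $s$ of block $l$ to slot $s$ of block $l+t_j(s)$.

Condition (2) allows each iteration to run as one in-place pass (Appendix B.2).

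The second algorithm uses a *guide* $v=(v_i)_{i\le m}$. This is a vector computed from each example, minus the mean of these vectors. The main case is $v_i=\nabla f_i(\hat x)-\nabla F(\hat x)$ for a reference point $\hat x$.

It calls two randomized routines, defined in Appendix A. **Allocate** divides integer weights among parts of prescribed sizes, balancing given features while splitting few of the weights. **Split** uses Allocate to partition buffered examples so that each part gets nearly its proportional share of the guide sum.

> **Algorithm 2: BalancedShuffle.** Input: a guide $v$; $r\ge1$ such that $D=n^r$ divides $N$; an integer $0\le K\le D$.
>
> 1. *Scan.* Compute $S_l=\sum_{i\in B_l}v_i$ for all $l$. Let $P$ project onto the top $K$ eigenvectors of $\sum_lS_lS_l^\top$, or onto the whole space if its dimension is smaller.
> 2. *Plan.* Run Allocate on $N$ items of weight $b$ with features $PS_l/b$, forming $N/D$ groups of size $Db$. Let $w_{lc}$ be the weight that block $l$ gives to group $c$.
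> 3. *Cut.* Read each block that serves several groups, Split it into pieces of the nonzero sizes $w_{lc}$, and write the pieces. Repack the pieces of each group into full blocks. Each group now has $D$ blocks.
> 4. *Mix.* Index the blocks of each group by $[n]^r$. For $j=1,\dots,r$, read each set of $n$ blocks that differ only in coordinate $j$, Split their examples into $n$ equal parts, and write these back.

## 3 Theory

### 3.1 Notations and Assumptions

A family $u=(u_i)_{i\le m}$ of Euclidean vectors is *centered* if $\sum_iu_i=0$. For such a family define
$$\sigma^2(u)=\frac1m\sum_i\|u_i\|^2,\qquad V_B(u)=\frac1m\sum_{l=1}^N\Big\|\sum_{i\in B_l}u_i\Big\|^2\le b\,\sigma^2(u).$$
Put $g_i(x)=\nabla f_i(x)-\nabla F(x)$. Then $V_B(g(x))$ is $b$ times the block-wise gradient variance of [1]. We write $B$ for the input blocks and $\widetilde B$ for the output blocks. In this notation, (1) says that $\mathbb EV_{\widetilde B}(g(x))\le h'_D\sigma^2$.

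We use the following assumptions, for all $x$.

- **A1.** $\sigma^2(g(x))\le\sigma^2$ and $V_B(g(x))\le h_D\sigma^2$, where $h_D\le b$.
- **A2.** $\|g_i(x)\|\le G$ for every $i$.
- **A3.** Each $\nabla f_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex with minimizer $x^*$.

These follow from the hypotheses in [1], with $G$ doubled. We need no condition on Hessians.

Consider a guide with $\|v_i\|\le G$. Its *example spectrum* $\lambda_1\ge\lambda_2\ge\cdots$ consists of the eigenvalues of $\frac1m\sum_iv_iv_i^\top$. Its *block spectrum* $\nu_1\ge\nu_2\ge\cdots$ consists of those of $\frac1m\sum_lS_lS_l^\top$. Both are padded with zeros. They satisfy $\sum_j\lambda_j=\sigma^2(v)\le G^2$, $\sum_j\nu_j=V_B(v)$ and $\nu_j\le b\lambda_j$. For real $D\ge1$ let
$$\Phi=\sum_j\min\Big\{\lambda_j,\frac{G^2}{b}\Big\},\qquad \Psi(D)=\frac1D\sum_{j>D}\nu_j .$$

All our lower bounds hold for every run of a lossless shuffle, even one that knows the entire dataset in advance. They use losses of the form
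$$f_i(x)=\tfrac12\|x\|^2+\langle v_i,x\rangle\quad\text{with $v$ centered},\tag{3}$$
for which $g(x)=v$ at every $x$.

### 3.2 Main Result

We begin with the setting of (1).

**Theorem 1.** *Fix $r\ge1$ and let $c_r=2(r+1)!/(r+2)^{r+1}$.*

*(a) Assume A1 and $N\ge(r+2)n$. There is a delay table, depending only on $n,b,r$, with which DelayShuffle is lossless, makes at most $2rN+r(r+2)n$ queries, and satisfies, for all $x$,*
$$\mathbb EV_{\widetilde B}(g(x))\le h'_D\sigma^2,\qquad h'_D=1+\Big(\rho+\frac{\mathbf 1_{r>1}}{N-1}\Big)(h_D-1)_+,\qquad \rho\le\frac{\min\{1,c_r+o(1)\}}{n^r}.$$

*(b) For every $h_D\in[1,b]$ there is a dataset satisfying A1 with $\sigma=1$ on which every lossless shuffle with at most $(2r+\delta)N$ queries has, for all $x$,*
$$V_{\widetilde B}(g(x))\ge1+\Big(\frac{c_r-o(1)}{n^r}-\frac1b\Big)(h_D-1)-\frac{h_D}{N}.$$

*The $o(1)$ terms vanish as $n\to\infty$ and $\delta\to0$, uniformly in $b$, $N$ and $h_D$.*

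The two contraction factors agree asymptotically when $b,N\gg n^r$. The first constants are $c_1=4/9$, $c_2=3/16$ and $c_3=48/625$. For $r=1$ the bound in (a) is never larger than (1), since $h_D-1\le(1-1/b)h_D$.

**Theorem 1 Proof Sketch:** The contraction factor is essentially the probability that two examples from one block finish together. The buffer limits only the *average* time that an example waits in memory. We therefore minimize the collision probability of a delay vector subject to a bound on its mean. The minimizer has density proportional to $((r+2)n-t_1-\dots-t_r)_+$.

For the converse, an entropy bound forces any competitive algorithm to move almost every example exactly $r$ times, using reads that are more than half full. The origin and the $r$ waiting times of such an example determine its destination. The same extremal problem then gives the lower bound. See Appendix B.2.

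The hard instance in Theorem 1 has a large dimension. Our next result shows what is gained when the spectrum decays.

**Theorem 2.** *Let $\|v_i\|\le G$ for all $i$. BalancedShuffle is lossless, makes at most $\big(2r+1+6(2K+1)/D\big)N$ queries, and satisfies*
$$\mathbb EV_{\widetilde B}(v)\le7\Phi+\frac2D\sum_{j>K}\nu_j.\tag{4}$$
*Moreover, for every centered family $u$, whatever the guide,*
$$\mathbb EV_{\widetilde B}(u)\le2\sigma^2(u)+\frac2DV_B(u).\tag{5}$$

In spectral terms, (1) is essentially $\sum_j\lambda_j+\frac1n\sum_j\nu_j$. Bound (4) caps every $\lambda_j$ at $G^2/b$ and deletes the largest $K$ of the $\nu_j$. Two cases show the effect.

- Suppose $v$ has rank $d\le n$. With $r=1$ and $K=d$, at most $(3+6(2d+1)/n)N$ queries give variance at most $7dG^2/b$, independently of $h_D$. A uniformly random layout gives $\frac{m-b}{m-1}\sigma^2(v)$.
- Suppose $\lambda_j=O(\sigma^2/j^2)$ and $G=O(\sigma)$. With $K=D=n$, the bound is $O\big(\sigma^2(b^{-1/2}+b/n^2)\big)$, even for completely homogeneous blocks.

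Inequality (5) gives $h'_D\le2+2h_D/D$ at every $x$. It also extends (4) away from the reference point. If $v=g(\hat x)$ and the gradients are $L$-Lipschitz, applying (5) to $g(x)-v$ gives
$$\mathbb EV_{\widetilde B}(g(x))\le2\,\mathbb EV_{\widetilde B}(v)+4(1+b/D)L^2\|x-\hat x\|^2.\tag{6}$$

**Theorem 2 Proof Sketch:** Mixing $D$ random blocks divides their variance by $D$. If the blocks are instead chosen so that their leading $K$ components cancel, those components disappear. Cancellation requires fractions of blocks, but only $O(K)$ per group, so it costs $O(KN/D)$ queries.

What remains is the error from dividing a finite set of examples. Balancing a direction costs about $G^2/b$, while leaving it to chance costs $\lambda_j$. Later passes average out earlier errors, so the total does not grow with $r$. See Appendix B.3.

Both terms are necessary, for every spectrum.

**Theorem 3.** *Let $d<N$. Let $\lambda,\nu\in\mathbb R^d_{\ge0}$ be nonincreasing, with $\sum_j\lambda_j\le G^2$ and $\nu_j\le b\lambda_j$. Define $\Phi$ and $\Psi$ from these sequences. Each of the following holds for some centered family $v$ in $\mathbb R^d$ with $\|v_i\|\le G$ and example spectrum at most $\lambda$ termwise.*

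*(a) Every layout $\widetilde B$ has $V_{\widetilde B}(v)\ge\Phi/16$.*

*(b) There is an input layout with block spectrum at most $\nu$ from which every lossless shuffle with at most $Q$ queries has*
$$V_{\widetilde B}(v)\ge\Psi\big(3(en)^{Q/(2N)}\big).$$

The proof is in Appendix B.4.

#### 3.2.1 Convergence Rate Analysis

Let $M=nb$, $T=\mathcal TM$ and $\alpha=\frac{n-1}{N-1}$. Run $\mathcal T$ rounds of CorgiPile, using the step size $\eta_t=6/(M\mu(t+a))$ in round $t$, where $a\ge144L^2/\mu^2$. Let $x_t$ be the iterate at the start of round $t$. The output $\bar x$ is the average of $x_1,\dots,x_{\mathcal T}$ with weights proportional to $(t+a)^2$. The symbol $\lesssim$ hides absolute constants.

**Theorem 4.** *(a) Under A1 and A3, on any layout $\widetilde B$,*
$$\mathbb E[F(\bar x)-F(x^*)]\le\frac{36(1-\alpha)V_{\widetilde B}(g(x^*))}{\mu T}+\frac{1080L^2\sigma^2M}{\mu^3T^2}+\frac{\mu a^3M^3\|x_1-x^*\|^2}{4T^3}.$$
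*After DelayShuffle, this holds with $h'_D\sigma^2$ from Theorem 1 in place of $V_{\widetilde B}(g(x^*))$.*

*(b) Assume also A2. Let $\hat x$ be the output of $\mathcal T$ rounds on the input layout, and let $\varepsilon_0=\mathbb E[F(\hat x)-F(x^*)]$. Run BalancedShuffle with $v=g(\hat x)$ and $K=D$, and restart CorgiPile from $\hat x$ for $\mathcal T$ rounds. Then*
$$\mathbb E[F(\bar x)-F(x^*)]\lesssim\frac{(1-\alpha)(\Phi_*+\Psi_*(D))}{\mu T}+\frac{L^2\sigma^2M}{\mu^3T^2}+\Big(\frac{(1+b/D)L^2}{\mu^2T}+\frac{a^3M^3}{T^3}\Big)\varepsilon_0,$$
*where $\Phi_*$ and $\Psi_*$ are computed from $g(x^*)$ and the input layout.*

*(c) Consider the losses (3) with $\|v_i\|\le G\le\|x_1\|$. Allow any deterministic step sizes $\eta_t$ and any deterministic averaging weights. If every layout used has $V_{\widetilde B}(v)\ge V_0\ge0$, then*
$$\mathbb E[F(\bar x)-F(x^*)]\ge\frac{(1-\alpha)V_0}{4T}.$$

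By (a), $\varepsilon_0=O(1/T)$. So all terms in (b) after the first are $O(T^{-2})$, and the leading constant becomes $\Phi_*+\Psi_*(D)$ without any knowledge of $x^*$. Part (c) turns Theorems 1(b) and 3 into lower bounds on the training error. The proof is in Appendix B.5.

Losslessness matters here. The offline pass analyzed in [1] samples with replacement, so training converges to the minimizer of a resampled objective. For (3) with $v\ne0$, that point differs from $x^*$ with positive probability. Theorem 4 concerns the original $F$.

### 3.3 Complexity Analysis

Each method in Table 1 makes one online read per $b$ SGD steps.

**Table 1.** Offline cost and resulting variance.

| Algorithm | Offline queries | Bound on $\mathbb EV_{\widetilde B}$ | Lossless |
|---|---|---|---|
| CorgiPile [2] | $0$ | $h_D\sigma^2$ | yes |
| Corgi² [1] | $2N$ | $\sigma^2+(1-\frac1b)h_D\sigma^2/n$ | no |
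| DelayShuffle, $r=1$ | $2N+3n$ | $\sigma^2+(\frac49+o(1))(h_D-1)_+\sigma^2/n$ | yes |
| BalancedShuffle, $K=D=n^r$ | $(2r+15)N$ | $7\Phi+2\Psi(n^r)$, for the guide | yes |

**Corollary 5.** *Take $\lambda,\nu$ as in Theorem 3, with $N$ a power of $n$. Let $\varepsilon\ge14\Phi$, and let $D_\varepsilon$ be the least positive integer with $\Psi(D_\varepsilon)\le\varepsilon$. Let $Q_\varepsilon$ be the least number of queries with which a lossless shuffle guarantees $\mathbb EV_{\widetilde B}(v)\le\varepsilon$ on all inputs with norms at most $G$ and spectra at most $\lambda,\nu$. Then*
$$2N\log_{en}D_\varepsilon-2N\le Q_\varepsilon\le2N\log_nD_\varepsilon+20N.$$

For $\varepsilon<\Phi/16$, Theorem 3(a) shows that no number of queries suffices for all inputs with norms at most $G$ and example spectrum at most $\lambda$.

### 3.4 Discussion

#### 3.4.1 Possible modifications

1. **Omitting the scan.** One can group the blocks uniformly at random and run only the Mix step, since Split does not need the global mean. This costs $2rN$ queries and gives $\mathbb EV_{\widetilde B}(v)\le3\Phi+V_B(v)/D$ (Appendix B.3). So the additive $1$ in (1) can be beaten at exactly the query cost of Corgi².
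2. **Guides without a reference point.** If $g_i(x)=W_xv_i$ for linear maps $W_x$, then (4), multiplied by $\|W_x\|^2$, bounds $\mathbb EV_{\widetilde B}(g(x))$ for all $x$. For least squares with data $(z_i,y_i)$, the centered pairs $(z_iz_i^\top,y_iz_i)$ form such a guide.

#### 3.4.2 Limitations

As in [1], we charge only storage queries. BalancedShuffle also keeps one vector per block and one per buffered example, and it solves eigenvalue and semidefinite problems. DelayShuffle needs none of this. The constants $c_r$ are asymptotic in $n$, and Corollary 5 leaves a factor $1+1/\ln n$. Theorem 4(c) concerns the CorgiPile online stage and does not cover other optimizers. We report no experiments.

## Appendix A: Variance

This appendix defines Allocate and Split and bounds the variance they introduce. Call a random vector $\delta$ *sub-isotropic* if
$$\mathbb E\delta=0\qquad\text{and}\qquad\mathbb E\delta\delta^\top\preceq2\operatorname{diag}(\mathbb E\delta\delta^\top).$$
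Multiplication by a fixed diagonal matrix preserves this property.

Suppose a finite martingale starts at a fixed point, ends at $Y$, and has conditionally sub-isotropic increments. Covariances of martingale increments add, so $Y-\mathbb EY$ is sub-isotropic. Applying this to each coordinate of fixed vectors $z_j$ gives
$$\mathbb E\Big\|\sum_j(Y_j-\mathbb EY_j)z_j\Big\|^2\le2\sum_j\operatorname{Var}(Y_j)\|z_j\|^2.\tag{7}$$

The following lemma is a form of the step in [15, 16]. We include its proof.

**Lemma 6.** *Let $y\in(0,1)^J$ with $J\ge1$, and let $E\subseteq\mathbb R^J$ be a subspace of dimension at least $J/2$. There is a sub-isotropic $\delta$ with values in $E$ such that $y+\delta$ always lies in $[0,1]^J$ and has a coordinate in $\{0,1\}$.*

*Proof.* We first find $U\succeq0$ with trace one, range in $E$, and $U\preceq2\operatorname{diag}U$. Suppose none exists. Over all $U$ with the first three properties, the matrices $2\operatorname{diag}U-U$ then form a compact convex set disjoint from the positive semidefinite cone. Separation gives $Y\succeq0$ with $\langle Y,2\operatorname{diag}U-U\rangle<0$ on this set. After a small perturbation, $Y\succ0$.

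Taking $U$ of rank one gives $z^\top Yz>2z^\top(\operatorname{diag}Y)z$ for all nonzero $z\in E$. So the positive definite matrix $(\operatorname{diag}Y)^{-1/2}Y(\operatorname{diag}Y)^{-1/2}$ has at least $J/2$ eigenvalues above $2$. Its trace is $J$, a contradiction.

Write $U=\sum_k\omega_kz_kz_k^\top$ with $\omega_k>0$ and unit vectors $z_k\in E$. Let $a_k,a'_k>0$ be maximal such that $y+a_kz_k$ and $y-a'_kz_k$ lie in the cube. Choose $k$ with probability proportional to $\omega_k/(a_ka'_k)$. Take $\delta=a_kz_k$ with probability $a'_k/(a_k+a'_k)$, and $\delta=-a'_kz_k$ otherwise. Then $\delta$ has mean zero and covariance proportional to $U$. ∎

**Allocate.** The input consists of $J$ items with positive integer weights $w_j$, features $a_j$ in a subspace of dimension $k$, and positive integer sizes $m_1,\dots,m_\kappa$ with $\sum_cm_c=\sum_jw_j$.

At stage $c=1,\dots,\kappa-1$, let $\rho_j$ be the unallocated weight of item $j$, and ignore items with $\rho_j=0$. Start from $y_j=m_c/(m_c+\dots+m_\kappa)$ and run two phases.

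- *Flight.* While at least $2k+2$ coordinates of $y$ lie in $(0,1)$, apply Lemma 6 to those coordinates, with the constraints $\sum_j\delta_j\rho_j=0$ and $\sum_j\delta_j\rho_ja_j=0$.
- *Landing.* The numbers $\rho_jy_j$ now sum to $m_c$, and at most $2k+1$ of them are non-integers. While any non-integer remains, at least two do. Apply Lemma 6 to their fractional parts, with the constraint $\sum_j\delta_j=0$.

Part $c$ receives the resulting integers $w_{jc}$. Part $\kappa$ receives what is left after the last stage.

Put $p_c=m_c/\sum_jw_j$. For vectors $z_j$, define the error of part $c$ by
$$\varepsilon_c(z)=\sum_j(w_{jc}-p_cw_j)z_j.$$
It is unchanged if all $z_j$ are translated by the same vector.

**Lemma 7.** *At most $J+(\kappa-1)(2k+1)$ of the $w_{jc}$ are nonzero. For all $z$ and $c$,*
$$\mathbb E\varepsilon_c(z)=0,\qquad\mathbb E\|\varepsilon_c(z)\|^2\le2p_c(1-p_c)\sum_jw_j^2\|z_j\|^2.\tag{8}$$
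*If $\|a_j\|\le G$ for all $j$, then*
$$\sum_c\mathbb E\|\varepsilon_c(a)\|^2\le\min\Big\{3k(\kappa-1)G^2,\ 4\sum_jw_j\|a_j\|^2\Big\}.\tag{9}$$

*Proof.* In each stage, all but at most $2k+1$ items give either all or none of their remaining weight. This proves the count.

During stage $c$, let $o_j$ be the amount of item $j$ currently offered to part $c$. Provisionally divide $\rho_j-o_j$ among the later parts in proportion to their sizes. This provisional allocation starts at $(p_cw_j)$, does not change between stages, and ends at $(w_{jc})$.

Each step changes the allocation of any one part by $\delta$ times a diagonal matrix known before the step. Hence (7) applies to each part, and $\mathbb Ew_{jc}=p_cw_j$. Since $0\le w_{jc}\le w_j$, we have $\operatorname{Var}(w_{jc})\le p_c(1-p_c)w_j^2$. This proves (8).

Flight steps leave the feature sum of every part unchanged. Suppose a landing step changes that of part $c$ by $\xi$. The later parts then change by nonnegative fractions of $-\xi$ that add up to $-\xi$, so the squared changes total at most $2\|\xi\|^2$. Let $\varphi_{jc}$ be the fractional parts when the landing of stage $c$ begins. Orthogonality of increments and (7) give
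$$\sum_c\mathbb E\|\varepsilon_c(a)\|^2\le4\sum_{c<\kappa}\sum_j\mathbb E[\varphi_{jc}(1-\varphi_{jc})]\,\|a_j\|^2.$$
For $k\ge1$ this is at most $(\kappa-1)(2k+1)G^2\le3k(\kappa-1)G^2$, and for $k=0$ it is zero. The other bound in (9) follows from $\mathbb E\varphi_{jc}\le\mathbb Ew_{jc}=p_cw_j$. ∎

**Split.** The input is a set $X$ of buffered examples, with guide mean $\bar v_X$, and $\kappa$ part sizes. Choose an orthogonal projection $\Pi$ that minimizes
$$3(\kappa-1)G^2\operatorname{rank}\Pi+2\sum_{i\in X}\|(I-\Pi)(v_i-\bar v_X)\|^2.$$
This is a principal component computation. Then run Allocate with unit weights and features $\Pi v_i$.

Apply (9) to $\Pi v$ and (8) to $(I-\Pi)(v-\bar v_X)$. By the minimality of $\Pi$, *every* orthogonal projection $\Pi_0$ satisfies
$$\sum_c\mathbb E\|\varepsilon_c(v)\|^2\le3(\kappa-1)G^2\operatorname{rank}\Pi_0+2\sum_{i\in X}\|(I-\Pi_0)v_i\|^2.\tag{10}$$
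Different calls use independent randomness.

## Appendix B: Proofs

### B.1 An entropy bound

Fix a run of a lossless shuffle with $R$ reads and $W$ writes. Regard every write as creating a new block. Trace the final copy of each example back to its input block, and ignore all other copies. Each example then has one location at each time: the location of the most recent copy in its chain.

An example travels by *moves*, each consisting of a read and a later write. A query carries at most $b$ examples, so the total number $X$ of moves satisfies
$$X\le b\min\{R,W\}.\tag{11}$$
Define the collision probability of the run by
$$C=\frac1{Nb^2}\sum_{l,l'}|B_l\cap\widetilde B_{l'}|^2\ \ge\ \frac1b.$$

**Lemma 8.** *If a set $Z$ of $\zeta m>0$ examples makes $X_Z$ moves in total, then*
$$C\ge\zeta^2\exp\Big(-\frac{X_Z\ln n+bR}{\zeta m}\Big).$$
*In particular, $R+W\le Q$ implies $C\ge(en)^{-Q/(2N)}$.*

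*Proof.* Consider only the examples of $Z$. For each location, multiply the number of examples there by the entropy of the empirical distribution of their input blocks. Let $\Gamma$ be the sum over all locations, including the buffer. Initially $\Gamma=0$.

Splitting a set cannot increase $\Gamma$, by concavity of entropy. So writes do not increase it. A read splits $k\le b$ examples off a block and merges them with $s$ buffered examples, where $s+k\le nb$. The merge increases $\Gamma$ by at most
$$k\ln\frac{s+k}{k}+s\ln\frac{s+k}{s}\le k\ln n+k\ln\frac{eb}{k}\le k\ln n+b.$$
Thus the final value satisfies $\Gamma\le X_Z\ln n+bR$.

For $i\in Z$, let $z(i)$ count the members of $Z$ in the output block of $i$. Let $c(i)$ count those that also share its input block. The final value of $\Gamma$ is $\sum_{i\in Z}\ln(z(i)/c(i))$. By convexity of $z\ln z$, the mean of $\ln z(i)$ over $Z$ is at least $\ln(\zeta b)$. Jensen's inequality now gives
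$$Nb^2C\ge\sum_{i\in Z}c(i)\ge\zeta m\cdot\zeta b\,e^{-\Gamma/(\zeta m)},$$
which is the first claim.

For the second claim take $Z=[m]$ and put $w=\min\{R,W\}\le Q/2$. By (11) and $\ln n\ge1$,
$$X\ln n+bR\le b(w\ln n+Q-w)\le\tfrac12bQ\ln(en).\qquad∎$$

### B.2 Proof of Theorem 1

For $t\in\mathbb R^r_{\ge0}$ write $|t|=\sum_jt_j$. We use the identity
$$\int_{\mathbb R^r_{\ge0}}(\Lambda-|t|)_+^k\,dt=\frac{k!\,\Lambda^{r+k}}{(r+k)!}.\tag{12}$$

**Part (a).**

*Implementation.* Pass $j$ processes $l=0,\dots,N-1$ in order. Before step $l$, the buffer holds, for each $s$, the slot-$s$ examples of the $t_j(s)$ input blocks that precede $l$ cyclically. By (2) there is room to read block $l$. We then write output block $l$ in its place and discard the written examples, which restores the invariant. The initial buffer is filled by reading at most $(r+2)n$ blocks from the end of the order. So a pass is lossless and costs at most $2N+(r+2)n$ queries.

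*Reduction to collisions.* Let $\rho$ be the fraction of pairs $s\ne s'$ with $t(s)=t(s')$. By symmetry, any two examples from the same input block finish together with the same probability $q$. Likewise, any two from different input blocks do so with the same probability $q'$.

Consider two block-mates with different delay vectors, and let $j$ be the last pass in which their delays differ. The delays are smaller than $N$, so they also differ modulo $N$. If the two examples enter pass $j$ together, it separates them. Otherwise it joins them with probability $1/(N-1)$. Later passes do not change whether they are together. Hence $q\le\rho+\mathbf 1_{r>1}/(N-1)$.

For centered $u$, the sum of $\langle u_i,u_{i'}\rangle$ over ordered pairs of distinct block-mates is $m(V_B(u)-\sigma^2(u))$. The sum over ordered pairs from different blocks is $-mV_B(u)$. Therefore
$$\mathbb EV_{\widetilde B}(u)=\sigma^2(u)+q\big(V_B(u)-\sigma^2(u)\big)-q'V_B(u)\le(1-q)\sigma^2(u)+qV_B(u).$$
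For $u=g(x)$ this is at most $(1+q(h_D-1))\sigma^2$.

*Choice of the table.* Independent uniform delay vectors in $\{0,\dots,n-1\}^r$ satisfy (2) and have $\mathbb E\rho=n^{-r}$. So some table has $\rho\le n^{-r}$. If $b\le n^r$, distinct vectors from this set give $\rho=0$.

Now let $b>n^r$ with $n$ large, and put $\Lambda=(r+2)(n-1-n^{2/3})$. Draw $b$ independent vectors from the density
$$p(t)=(r+1)!\,\Lambda^{-r-1}(\Lambda-|t|)_+$$
and round their coordinates down. By (12) and symmetry, each coordinate has mean $\Lambda/(r+2)$ before rounding. By Chebyshev's inequality, (2) fails with probability at most
$$\frac{r\Lambda^2}{bn^{4/3}}\le r(r+2)^2n^{-1/3}.$$
Cauchy–Schwarz on each unit cube, followed by (12), gives
$$\mathbb E\rho\le\int p^2=\frac{2(r+1)!}{(r+2)\Lambda^r}=\frac{c_r+o(1)}{n^r}.$$
Conditioning on (2) multiplies this bound by $1+o(1)$. So a table with the claimed $\rho$ exists.

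**Part (b).** We first show that every lossless shuffle with $R+W\le(2r+\delta)N$ has
$$C\ge(c_r-o(1))n^{-r}.\tag{13}$$
We may assume $\delta\le1$. Since $c_r\le1$, we may also assume $C\le n^{-r}$.

*Almost all examples move exactly $r$ times.* Suppose $\zeta m>0$ examples make fewer than $r$ moves. Lemma 8 gives
$$n^{-r}\ge\zeta^2e^{-(2r+1)/\zeta}\,n^{-(r-1)},$$
so $\zeta=o(1)$. Since $X\ge r(1-\zeta)m$, (11) and the query budget imply
$$R=(r+o(1))N,\qquad W=(r+o(1))N,\qquad X=(r+o(1))m.$$
At most $X-r(1-\zeta)m=o(m)$ examples make more than $r$ moves.

*Almost all examples use only large reads.* Call a read *large* if it starts more than $b/2$ moves. Any other read starts $k\le b-k$ moves. So the other reads together start at most $bR-X=o(m)$ moves. Call an example *regular* if it makes exactly $r$ moves, all started by large reads. All but $o(m)$ examples are regular.

*Delays determine destinations.* A move has delay $t\ge1$ if it ends with the $t$-th write after its read. At most $nb$ examples are buffered just before any write. Hence the delays of all moves sum to at most $nbW$.

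Each stored block has at most one large read. By induction on the moves, the input block and the delay vector $t\in\mathbb Z_{\ge1}^r$ of a regular example therefore determine its output block.

Let $c_{l,t}$ count the regular examples from $B_l$ with delay vector $t$, and let $\pi(t)=\frac1m\sum_lc_{l,t}$. We have shown that
$$C\ge\frac1{Nb^2}\sum_{l,t}c_{l,t}^2\ge\sum_t\pi(t)^2,\qquad\sum_t\pi(t)=1-o(1),\qquad\sum_t|t|\,\pi(t)\le(r+o(1))n.$$
Take $\Lambda=(r+2)n$. Then $\sum_t\pi(t)(\Lambda-|t|)_+\ge(2-o(1))n$. By monotonicity and (12),
$$\sum_{t\in\mathbb Z^r_{\ge1}}(\Lambda-|t|)_+^2\le\frac{2\Lambda^{r+2}}{(r+2)!}.$$
Cauchy–Schwarz gives
$$\sum_t\pi(t)^2\ge\frac{(4-o(1))\,n^2\,(r+2)!}{2\Lambda^{r+2}}=\frac{c_r-o(1)}{n^r},$$
which proves (13).

*The instance.* Let $\theta=(h_D-1)/(b-1)$, and take orthonormal vectors $e_1,\dots,e_N,e'_1,\dots,e'_m$. For $i\in B_l$ put $z_i=\sqrt\theta\,e_l+\sqrt{1-\theta}\,e'_i$. Use (3) with $v_i=z_i-\bar z$, where $\bar z$ is the mean.

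Then $\sigma^2(v)\le1$ and $b\|\bar z\|^2=h_D/N$. Expanding the block sums gives
$$V_{\widetilde B}(v)=1+\theta b\,(C-1/b)-h_D/N.$$
The input layout has $C=1$, so A1 holds. Since $\theta b\ge h_D-1$ and $C\ge1/b$, (13) proves (b). ∎

### B.3 Proof of Theorem 2

*Queries.* By Lemma 7, the number of nonzero $w_{lc}$ exceeds $N$ by at most $H=(2K+1)N/D$. So at most $H$ blocks are cut, into at most $2H$ pieces.

The pieces of a group have total size divisible by $b$. They can be repacked one at a time using space $2b$. Reading the cut blocks, writing and reading the pieces, and writing the repacked blocks costs at most $6H$ queries. Scan costs $N$ and Mix costs $2rN$. No example is lost.

*A variance identity.* Fix a centered family $u$, and let $S_l(u)$ be its input block sums. Let $T_c$ be its sum over group $c$ after Cut. Let $Y^{(j)}$ be the array of its block sums after $j$ passes of Mix. Then
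$$Y^{(j)}=A_jY^{(j-1)}+\varepsilon^{(j)},$$
where $A_j$ averages over coordinate $j$ within each group, and $\varepsilon^{(j)}$ collects the errors of Split. Hence
$$Y^{(r)}=A_r\cdots A_1Y^{(0)}+\sum_{j=1}^rA_r\cdots A_{j+1}\varepsilon^{(j)}.$$

The entries of the first term are $T_c/D$. Each $\varepsilon^{(j)}$ has conditional mean zero, so the terms are orthogonal in expectation. An entry of $A_r\cdots A_{j+1}\varepsilon^{(j)}$ averages $n^{r-j}$ errors that come from different, conditionally independent calls. Therefore
$$\mathbb EV_{\widetilde B}(u)=\frac1{mD}\sum_c\mathbb E\|T_c\|^2+\frac1m\sum_{j=1}^rn^{j-r}\,\mathbb E\|\varepsilon^{(j)}\|^2.\tag{14}$$
Call the second term $\mathcal M$.

Since $\sum_lS_l(u)=0$, the vector $\sum_lw_{lc}S_l(u)/b$ is the error of part $c$ in Plan for $z_l=S_l(u)/b$. The sum $T_c$ equals this vector plus the errors of the pieces that Cut sends to group $c$. Given the plan, these errors have mean zero and are independent across blocks. Thus
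$$\frac1m\sum_c\mathbb E\|T_c\|^2=\mathcal P+\mathcal C,$$
where $m\mathcal P$ and $m\mathcal C$ are the total expected squared errors of Plan and Cut.

*Proof of (5).* By (8), $\mathcal P\le2V_B(u)$ and $\mathcal C\le2\sigma^2(u)$. Also by (8),
$$\mathcal M\le2\Big(1-\frac1n\Big)\sigma^2(u)\sum_{j=1}^rn^{j-r}=2\Big(1-\frac1D\Big)\sigma^2(u).$$
Substituting into (14) gives (5).

*Proof of (4).* Take $u=v$. Let $\Pi_0$ project onto the eigenvectors with $\lambda_j>G^2/b$. Let $k$ be its rank and put $\tau=\sum_{j>k}\lambda_j$. Then $\Phi=kG^2/b+\tau$ and $\sum_i\|(I-\Pi_0)v_i\|^2=m\tau$.

Each pass of Mix makes $N/n$ calls with $n$ parts each. By (10) and $n\ge3$,
$$\mathcal M\le\frac n{n-1}\Big(3\,\frac{n-1}{n}\,\frac{kG^2}{b}+2\tau\Big)\le3\Phi.$$

In Cut, the values of $\kappa-1$ sum to at most $H$. By (10), $K\le D$ and $D\ge3$,
$$\frac{\mathcal C}{D}\le\frac{3(2K+1)}{D^2}\,\frac{kG^2}{b}+\frac{2\tau}{D}\le\frac73\Phi.$$

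In Plan, apply (9) to $PS_l/b$ and (8) to $(I-P)S_l/b$. Using $V_B(v)\le b\sigma^2(v)$ and $K\le D$, we get
$$\mathcal P\le\min\Big\{\frac{3G^2}{b},\,4\sigma^2(v)\Big\}+2\sum_{j>K}\nu_j\le4\Phi+2\sum_{j>K}\nu_j.$$
The last step holds because $\Phi\ge G^2/b$ if $k\ge1$, while $\Phi=\sigma^2(v)$ if $k=0$. Since $3+\frac73+\frac43<7$, (14) gives (4). ∎

For the variant without a scan, sampling without replacement gives $\sum_c\mathbb E\|T_c\|^2=\frac{N-D}{N-1}\,mV_B(v)$. Its bound follows from (14) and $\mathcal M\le3\Phi$.

### B.4 Proof of Theorem 3 and Corollary 5

**Part (a).** Put $\theta_j=\min\{\lambda_j,G^2/b\}$. For each $j$ with $\theta_j>0$, let
$$k_j=\Big\lceil\frac{m\theta_j}{4G^2}\Big\rceil\le\Big\lceil\frac N4\Big\rceil\le\frac N2,\qquad a_j^2=\frac{m\theta_j}{8k_j}\le\frac{G^2}{2}.$$
We have $\sum_jk_j\le m/4+d\le m$. So we can set $z_i=a_je_j$ on disjoint sets of $k_j$ examples, and $z_i=0$ on the rest.

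Let $v_i=z_i-\bar z$. Since $\langle z_i,\bar z\rangle\ge0$, we have $\|v_i\|^2\le\|z_i\|^2+\|\bar z\|^2\le G^2$. The covariance is at most $\operatorname{diag}(\theta_j/8)$, so the example spectrum is at most $\lambda$.

In any layout, let $y_l$ be the number of examples of type $j$ in block $l$. These numbers are integers, so
$$\sum_l(y_l-k_j/N)^2\ge k_j-k_j^2/N\ge k_j/2.$$
Hence $V_{\widetilde B}(v)\ge\frac1m\sum_ja_j^2k_j/2=\Phi/16$.

**Part (b).** Let $J=\lfloor d/2\rfloor<N/2$. Give all examples of $B_l$ the same vector. For $j\le J$, its coordinates $2j-1$ and $2j$ are
$$\sqrt{2\nu_{2j}/b}\;\big(\cos(2\pi jl/N),\ \sin(2\pi jl/N)\big),$$
and any remaining coordinate is zero.

This family is centered, and its squared norms are $2\sum_j\nu_{2j}/b\le G^2$. By Fourier orthogonality, its block spectrum is $(\nu_2,\nu_2,\nu_4,\nu_4,\dots)$. Its example spectrum is this sequence divided by $b$. So both spectral bounds hold.

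For an output block, let $q_l$ be the fraction of its examples that come from $B_l$, and put $\hat q(j)=\sum_lq_le^{2\pi\mathrm ijl/N}$. Let $a_j$ be the average of $2|\hat q(j)|^2$ over the output blocks. Then
$$V_{\widetilde B}(v)=\sum_{j\le J}\nu_{2j}a_j.$$

The Fejér kernel $\sum_{|j|\le k}\big(1-\frac{|j|}{k+1}\big)e^{\mathrm ij\theta}$ is nonnegative and equals $k+1$ at $\theta=0$. Hence
$$1+2\sum_{j=1}^k|\hat q(j)|^2\ge\sum_{|j|\le k}\Big(1-\frac{|j|}{k+1}\Big)|\hat q(j)|^2\ge(k+1)\sum_lq_l^2.$$
The average of $\sum_lq_l^2$ over output blocks is $C$. By Lemma 8, $C\ge1/\Delta$, where $\Delta=(en)^{Q/(2N)}$. Since $a_j\ge0$, it follows that
$$\sum_{j\le k}a_j\ge\frac{(k-\lfloor\Delta\rfloor)_+}{\Delta}.$$
Summing by parts against the nonincreasing sequence $\nu_{2j}$ gives
$$V_{\widetilde B}(v)\ge\frac1\Delta\sum_{j>\lfloor\Delta\rfloor}\nu_{2j}\ge\frac1{2\Delta}\sum_{j\ge2\lfloor\Delta\rfloor+2}\nu_j\ge\Psi(3\Delta).\qquad∎$$

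**Proof of Corollary 5.** By part (b), success with $Q$ queries requires $\Psi(3\Delta)\le\varepsilon$. Then $D_\varepsilon\le\lceil3\Delta\rceil\le en\Delta$, which gives the lower bound.

For the upper bound, let $K=D=n^r$ be the least power of $n$ that is at least $\min\{4D_\varepsilon,N\}$. Either $D\ge4D_\varepsilon$ or $D=N>d$. In both cases $\Psi(D)\le\varepsilon/4$, so (4) is at most $\varepsilon$. Since $r\le\log_n(4D_\varepsilon)+1$, the cost is at most $(2r+15)N\le2N\log_nD_\varepsilon+20N$. ∎

### B.5 Proof of Theorem 4

**Part (a).** Condition on the iterate $x$ at the start of a round. Put $\gamma=M\eta_t\le\mu/(24L^2)$ and $R=\|x-x^*\|$. Let $\bar g$ be the mean of $\nabla f_i(x)$ over the buffer.

By the variance formula for sampling without replacement, the buffer's mean gradient at $x^*$ has second moment
$$s^2=(1-\alpha)V_{\widetilde B}(g(x^*))/M.$$
Hence $\mathbb E\bar g=\nabla F(x)$ and $\mathbb E\|\bar g\|^2\le2s^2+2L^2R^2$.

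Let $y_0=x,y_1,\dots,y_M$ be the iterates of the round, and put $A=\frac1M\sum_{j<M}\|y_j-x\|^2$. The first $j$ examples are a uniform sample from the buffer. So the sum of their gradients at $x$ has second moment at most $j^2\mathbb E\|\bar g\|^2+j\sigma^2$. Evaluating these gradients at the actual iterates changes the sum by a vector of squared norm at most $M^2L^2A$. Thus
$$\mathbb EA\le2\gamma^2\big(\mathbb E\|\bar g\|^2+\sigma^2/M\big)+2\gamma^2L^2\,\mathbb EA.$$
Write $y_M=x-\gamma(\bar g+\xi)$. Since $\gamma L\le1/2$,
$$\mathbb E\|\xi\|^2\le L^2\,\mathbb EA\le4\gamma^2L^2\big(\mathbb E\|\bar g\|^2+\sigma^2/M\big).$$

Put $\delta=F(x)-F(x^*)$. Strong convexity gives $\langle\nabla F(x),x-x^*\rangle\ge\delta+\mu R^2/2$. We also have $2\gamma R\|\xi\|\le\gamma\mu R^2/4+4\gamma\|\xi\|^2/\mu$ and $2\gamma^2\le\gamma/\mu$. Expanding the square,
$$\begin{aligned}\mathbb E\|y_M-x^*\|^2&\le\Big(1-\frac{3\gamma\mu}{4}\Big)R^2-2\gamma\delta+2\gamma^2\,\mathbb E\|\bar g\|^2+\frac{5\gamma}{\mu}\,\mathbb E\|\xi\|^2\\&\le\Big(1-\frac{\gamma\mu}{2}\Big)R^2-2\gamma\delta+6\gamma^2s^2+\frac{20\gamma^3L^2\sigma^2}{\mu M}.\end{aligned}$$
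The second line uses $20\gamma L^2/\mu\le1$ and $6\gamma L^2\le\mu/4$.

Now put $\tau=t+a$, so that $\gamma=6/(\mu\tau)$. Let $\delta_t$ and $R_t$ be the values of $\delta$ and $R$ at $x_t$. Multiply by $\mu\tau^3/12$ and use $\tau^2(\tau-3)\le(\tau-1)^3$ to obtain
$$\tau^2\,\mathbb E\delta_t\le\frac\mu{12}\Big((\tau-1)^3\,\mathbb ER_t^2-\tau^3\,\mathbb ER_{t+1}^2\Big)+\frac{18\tau s^2}{\mu}+\frac{360L^2\sigma^2}{\mu^3M}.$$
Sum over $t$. We have $\sum\tau^2\ge\mathcal T^3/3$ and $\sum\tau/\sum\tau^2\le\mathcal T/\sum\tau\le2/\mathcal T$. Convexity of $F$ now gives the stated bound. The bound is linear in $V_{\widetilde B}(g(x^*))$, so it may be averaged over the offline randomness.

**Part (b).** The eigenvalue sums have the variational forms
$$\Phi=\min_\Pi\Big\{\frac{G^2}{b}\operatorname{rank}\Pi+\sigma^2((I-\Pi)v)\Big\},\qquad\Psi(D)=\frac1D\min_{\operatorname{rank}\Pi\le D}V_B((I-\Pi)v),$$
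where $\Pi$ ranges over orthogonal projections.

Condition on $\hat x$ and put $R=\|\hat x-x^*\|$. The family $u=g(\hat x)-g(x^*)$ has $\sigma^2(u)\le L^2R^2$ and $V_B(u)\le bL^2R^2$. So the guide $g(\hat x)$ satisfies
$$\Phi\le2\Phi_*+2L^2R^2,\qquad\Psi(D)\le2\Psi_*(D)+2bL^2R^2/D.$$
By (4) and (6),
$$\mathbb E\big[V_{\widetilde B}(g(x^*))\mid\hat x\big]\le28\Phi_*+8\Psi_*(D)+32(1+b/D)L^2R^2.$$
Insert this into (a) and use $\mathbb ER^2\le2\varepsilon_0/\mu$.

**Part (c).** For the losses (3), $F(x)-F(x^*)=\|x\|^2/2$. A round has the form $x_{t+1}=\theta_tx_t-\xi_t$ with $\theta_t=(1-\eta_t)^M$. Given the past and the buffer contents, $\xi_t$ has mean $(1-\theta_t)\bar v_t$, where $\bar v_t$ is the buffer mean of $v$.

So the $\xi_t$ are martingale differences, and
$$\mathbb E\|\xi_t\|^2\ge(1-\theta_t)^2s_0^2,\qquad s_0^2=(1-\alpha)V_0/M\le G^2.$$
The output has the form $\bar x=\beta_0x_1-\sum_t\omega_t\xi_t$ with deterministic coefficients. Put $\beta_t=\omega_t(1-\theta_t)$ for $t\ge1$. The scalar recursion with $x_1=1$ and $\xi_t=\theta_t-1$ stays at $1$, so $\sum_{t=0}^{\mathcal T}\beta_t=1$. Therefore
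$$\mathbb E\|\bar x\|^2\ge s_0^2\sum_{t=0}^{\mathcal T}\beta_t^2\ge\frac{s_0^2}{\mathcal T+1}\ge\frac{(1-\alpha)V_0}{2T}.\qquad∎$$
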